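# Exact Recovery via Block-Column Scaling: An Elementary Proof With an Explicit Threshold

Claude

*Autonomous unpublished manuscript*

**Keywords:** block-column scaling | exact recovery | nuclear norm | structured matrix completion

## ABSTRACT

Structured low-rank matrix completion asks for the values of missing parameters that give a structured matrix the smallest rank. Usevich, Gillard, Dreesen, and Markovsky showed, under three assumptions, that nuclear norm minimization finds these values once the columns containing them are multiplied by a small enough number. Their proof rests on the perturbation analysis of a dual certificate. We prove the same theorem from one matrix identity, using only the singular value decomposition and the triangle and Cauchy–Schwarz inequalities. The proof also gives an explicit range of admissible scalings. A Hankel example shows that this range cannot be enlarged by any universal factor.

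## 1 | Introduction

Low-rank matrix completion fills in the unknown part of a matrix so that its rank is as small as possible. The usual convex substitute for the rank is the nuclear norm, which succeeds with high probability for incoherent matrices with enough randomly observed entries [1]. For structured matrices, such as the Hankel matrices used in forecasting, the unknown entries occupy fixed positions, and the substitute can fail even in rank one.

Usevich, Gillard, Dreesen, and Markovsky [2, Theorem 3.3] proved that scaling down the incomplete columns repairs this failure. In this paper, we give a short, self-contained proof of their theorem for every real or complex affine structure. The proof compares the nuclear norms of two completions directly. It needs no optimality conditions, dual certificate, or perturbation theory.

Section 2 sets up the problem, and Section 3 states the theorem and reviews earlier work. Section 4 explains the idea, and Section 5 contains the entire proof. An example and two consequences follow in Section 6, and Section 7 concludes.

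## 2 | Completion of Affine Structured Matrices

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\mathcal S:\mathbb F^{n+m}\to\mathbb F^{L\times K}$ be an affine map, with $m\ge1$. Given known values $p_0\in\mathbb F^n$, call $p\in\mathbb F^{n+m}$ *feasible* if $p_{1:n}=p_0$. The completion problem is

$$
\min_{p\ \text{feasible}}\ \operatorname{rank}\mathcal S(p). \tag{RMIN}
$$

**Example 2.1** (running example). Take $\mathbb F=\mathbb R$, the $2\times2$ Hankel structure, and $p_0=(1,\lambda)$ with $\lambda>0$. The feasible matrices are

$$
\begin{bmatrix}1&\lambda\\ \lambda&z\end{bmatrix},\qquad z\in\mathbb R,
$$

and the only solution of (RMIN) is $z=\lambda^2$.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm, that is, the sum of the singular values. Recall that $\|uv^{\mathrm H}\|_*=\|u\|\,\|v\|$ for vectors $u,v$, and that deleting columns cannot increase the nuclear norm.

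## 3 | Block-Column Scaling and Exact Recovery

### 3.1 | The Scaled Problem

Fix an integer $\kappa$ with $0<\kappa<K$. For $\varepsilon\ge0$, put

$$
\mathcal S_\varepsilon(p)=\mathcal S(p)\begin{bmatrix}I_{K-\kappa}&0\\0&\varepsilon I_\kappa\end{bmatrix},
$$

and consider the convex problem

$$
\min_{p\ \text{feasible}}\ \|\mathcal S_\varepsilon(p)\|_*. \tag{NNMIN-$\varepsilon$}
$$

#### 3.1.1 | Related Work

Recovery of sufficiently damped sequences by unscaled Hankel completion was studied in References [3, 4]. Block-column scaling appeared as a heuristic for data-driven simulation in Reference [5] and was justified for general affine structures in Reference [2].

The proof in Reference [2] is the only earlier one that we know. It starts from subdifferential optimality conditions and selects the candidate dual certificate of least Frobenius norm. It then shows that this certificate tends to zero, using analytic perturbation theory for a nullspace projector and a power series for a polar factor. We retain one observation from that proof and reprove it in a sentence: a nonzero change of the missing values must leave the column space of the unscaled block [2, Lemma 5.3 and Proposition 5.5].

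Direct comparison of nuclear norms is a standard technique. Recht, Fazel, and Parrilo [6] split an error matrix into a part on which the norm is additive and a remainder. Our Lemma 5.1 is a form of the classical pinching inequality, which underlies the nullspace conditions of Recht, Xu, and Hassibi [7, Lemma 3.2 and Theorem 3.1] and of Oymak and Hassibi [8, Lemma 10]. Those conditions involve the projector onto the row space of the target matrix, which here varies with $\varepsilon$. Our contribution is the explicit splitting (3), which removes any need to compute or estimate that projector.

### 3.2 | Assumptions and the Main Result

The assumptions are exactly those of Reference [2].

**Assumption 3.1.** Problem (RMIN) has only one solution, denoted by $\widehat p$.

**Assumption 3.2.** $\operatorname{rank}\mathcal S(\widehat p)=\operatorname{rank}\mathcal S_0(\widehat p)$.

**Assumption 3.3.** $\mathcal S_0(p)$ is determined by $p_{1:n}$.

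**Theorem 3.1** ([2, Theorem 3.3]). *Under Assumptions 3.1–3.3, there is $\varepsilon_0>0$ such that $\widehat p$ is the unique minimizer of* (NNMIN-$\varepsilon$) *for every $\varepsilon\in(0,\varepsilon_0)$.*

The proof shows, in addition, that one may take $\varepsilon_0=1/\gamma$, with $\gamma$ defined in Equation (2). If $\gamma=0$, every $\varepsilon>0$ works.

## 4 | Roadmap for the Proof

The correct completion, once scaled, has the form $A\,[\,I\ \ \varepsilon C\,]$. Any other completion differs from it by a matrix $\varepsilon D\,[\,0\ \ I\,]$. We replace $[\,0\ \ I\,]$ by $[\,-\varepsilon C^{\mathrm H}\ \ I\,]$, whose rows are exactly orthogonal to those of $[\,I\ \ \varepsilon C\,]$. This replacement changes the nuclear norm by at most a term of order $\varepsilon^2$. After it, orthogonality forces the part of $D$ outside the column space of $A$ to raise the norm by a term of order $\varepsilon$. For small $\varepsilon$, the increase dominates.

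## 5 | Proof of the Main Result

### 5.1 | Matrices With Orthogonal Row Spaces

**Lemma 5.1.** *Let $X,Z\in\mathbb F^{L\times K}$, and let $Q$ be an orthogonal projector on $\mathbb F^L$. If $QX=0$ and $XZ^{\mathrm H}=0$, then*

$$
\|X+Z\|_*\ \ge\ \|X\|_*+\|QZ\|_*.
$$

*Proof.* Let $R$ be the orthogonal projector onto $\ker X$. Then $XR=0$, and $ZR=Z$ because the columns of $Z^{\mathrm H}$ lie in $\ker X$. So $Y=X+Z$ satisfies

$$
X=(I-Q)Y(I-R),\qquad QZ=QYR.
$$

Substitute a singular value decomposition $Y=\sum_i\sigma_iu_iv_i^{\mathrm H}$ and apply the triangle inequality:

$$
\|X\|_*+\|QZ\|_*\le\sum_i\sigma_i\Big(\|(I-Q)u_i\|\,\|(I-R)v_i\|+\|Qu_i\|\,\|Rv_i\|\Big).
$$

By Cauchy–Schwarz in $\mathbb R^2$ and Pythagoras' theorem, each bracket is at most $\|u_i\|\,\|v_i\|=1$. The sum is therefore at most $\|Y\|_*$. □

### 5.2 | The Proof of the Main Theorem

*Proof of Theorem 3.1.* The feasible vectors are $p=\widehat p+(0,h)$ with $h\in\mathbb F^m$. By Assumption 3.3, the first $K-\kappa$ columns of $\mathcal S(p)$ form a matrix $A$ that does not depend on $h$. By Assumption 3.2, $\mathcal S(\widehat p)=[\,A\ \ AC\,]$ for some $C\in\mathbb F^{(K-\kappa)\times\kappa}$. Since $\mathcal S$ is affine,

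$$
\mathcal S(p)=\begin{bmatrix}A&AC+D(h)\end{bmatrix} \tag{1}
$$

for a linear map $D:\mathbb F^m\to\mathbb F^{L\times\kappa}$.

Let $Q$ be the orthogonal projector onto $(\operatorname{range}A)^\perp$. If $QD(h)=0$, then (1) gives $\operatorname{rank}\mathcal S(p)=\operatorname{rank}A=\operatorname{rank}\mathcal S(\widehat p)$, so $h=0$ by Assumption 3.1. Hence

$$
\gamma=\max_{\|h\|=1}\frac{\|D(h)C^{\mathrm H}\|_*}{\|QD(h)\|_*} \tag{2}
$$

is finite, being the maximum of a continuous function on a compact set.

Now fix $h\neq0$ and $\varepsilon>0$, and write $D$ for $D(h)$. By (1),

$$
\mathcal S_\varepsilon(p)=\underbrace{A\begin{bmatrix}I&\varepsilon C\end{bmatrix}}_{X}
+\underbrace{\varepsilon D\begin{bmatrix}-\varepsilon C^{\mathrm H}&I\end{bmatrix}}_{Z}
+\varepsilon^2\begin{bmatrix}DC^{\mathrm H}&0\end{bmatrix}. \tag{3}
$$

Here $X=\mathcal S_\varepsilon(\widehat p)$, $QX=0$, and $XZ^{\mathrm H}=\varepsilon A(-\varepsilon C+\varepsilon C)D^{\mathrm H}=0$. Also, $\|QZ\|_*\ge\varepsilon\|QD\|_*$, because $\varepsilon QD$ is the right block of $QZ$. The triangle inequality, Lemma 5.1, and (2) with the linearity of $D(\cdot)$ now give

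$$
\|\mathcal S_\varepsilon(p)\|_*-\|\mathcal S_\varepsilon(\widehat p)\|_*
\ \ge\ \varepsilon\|QD\|_*-\varepsilon^2\|DC^{\mathrm H}\|_*
\ \ge\ \varepsilon(1-\gamma\varepsilon)\|QD\|_*. \tag{4}
$$

If $\gamma\varepsilon<1$, the right-hand side is positive for every $h\ne0$. Thus $\widehat p$ is the unique minimizer. □

## 6 | An Example and Two Consequences

The proof is complete, and this section only discusses the additional information in (2) and (4).

### 6.1 | The Rank-1 Case

In Example 2.1 with $\kappa=1$, we have $A=(1,\lambda)^{\mathrm T}$, $C=\lambda$, and $D(h)=(0,h)^{\mathrm T}$. Then $\|QD(h)\|_*=|h|/\sqrt{1+\lambda^2}$, so $\gamma=\lambda\sqrt{1+\lambda^2}$.

The exact threshold can be found by hand. Every $2\times2$ matrix satisfies $\|Y\|_*^2=\|Y\|_F^2+2|\det Y|$, and therefore

$$
\|\mathcal S_\varepsilon(p)\|_*^2=1+\lambda^2+\varepsilon^2\lambda^2+\varepsilon^2z^2+2\varepsilon|z-\lambda^2|.
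$$

This strictly convex function of $z$ is minimized at $z=\min(\lambda^2,1/\varepsilon)$. Recovery thus holds exactly when $\varepsilon\le\lambda^{-2}$. Since $\gamma\lambda^{-2}\to1$ as $\lambda\to\infty$, the general threshold $1/\gamma$ cannot be replaced by $c/\gamma$ for any constant $c>1$.

### 6.2 | Choosing the Scaling Parameter

Let $D_j=D(e_j)$, where $e_1,\dots,e_m$ is the standard basis of $\mathbb F^m$. Define $m\times m$ Gram matrices by

$$
G_{jk}=\operatorname{tr}(D_j^{\mathrm H}QD_k),\qquad M_{jk}=\operatorname{tr}(D_j^{\mathrm H}D_k).
$$

Then $h^{\mathrm H}Gh=\|QD(h)\|_F^2$ and $h^{\mathrm H}Mh=\|D(h)\|_F^2$. In particular, $G$ is positive definite. The standard inequalities $\|DC^{\mathrm H}\|_*\le\|D\|_F\|C\|_F$ and $\|QD\|_*\ge\|QD\|_F$ give

$$
\gamma\le\|C\|_F\sqrt{\lambda_{\max}(G^{-1}M)}.
$$

Every positive $\varepsilon$ below the reciprocal of this bound guarantees recovery. By comparison, the value suggested in [2, Remark 4.4] is an estimate obtained by dropping the remainder of an asymptotic expansion. Both values depend on $\widehat p$.

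### 6.3 | Perturbed Observations

Let $0<\varepsilon<1/\gamma$, and let $\widetilde p=\widehat p+(w,h)$ minimize (NNMIN-$\varepsilon$) with $p_0$ replaced by $p_0+w$. Put $E=\mathcal S_\varepsilon(\widehat p+(w,0))-\mathcal S_\varepsilon(\widehat p)$, which is linear in $w$. Since $\widehat p+(w,0)$ is feasible for the perturbed problem,

$$
\|\mathcal S_\varepsilon(\widehat p+(0,h))\|_*\le\|\mathcal S_\varepsilon(\widetilde p)\|_*+\|E\|_*\le\|\mathcal S_\varepsilon(\widehat p)\|_*+2\|E\|_*.
$$

Combining this with (4) and $\|QD(h)\|_*\ge\sqrt{\lambda_{\min}(G)}\,\|h\|$ yields

$$
\|h\|\le\frac{2\|E\|_*}{\varepsilon(1-\gamma\varepsilon)\sqrt{\lambda_{\min}(G)}}.
$$

For fixed $\varepsilon$, the error in the recovered values is therefore at most a constant multiple of $\|w\|$.

## 7 | Conclusion

The exact recovery theorem of Usevich, Gillard, Dreesen, and Markovsky follows from the identity (3) and an elementary inequality for matrices with orthogonal row spaces. The resulting estimate (4) proves optimality and uniqueness together. It also provides a guaranteed range for the scaling parameter and an error bound for perturbed observations.
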